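# From Rough Potentials to Learning with Multiscale Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kale et al. (2022) turn a convergence rate for gradient flow on the population loss into an admissible potential, and show that SGD learns when the Hessian of that potential is controlled. We ask how many derivatives of the potential are needed. Constant-step SGD needs both to reach the rate $1/\sqrt T$, but for general algorithms the threshold is one and a half. Suppose the loss is smooth and has, on a sublevel set, an admissible potential with $\nu$-Hölder gradient. For $\nu>1/2$, a method with one momentum at every dyadic time scale attains the optimal rate of convex optimization, $1/T^2+\sigma/\sqrt T$, without knowing the potential. For $\nu<1/2$, it attains $T^{-(1+2\nu)}$ with exact gradients and $T^{-(1+2\nu)/(3+2\nu)}$ with noisy ones. We prove matching lower bounds for all randomized algorithms.

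## 1 Introduction

For many non-convex learning problems, gradient flow (GF) on the population loss $F$ is much easier to analyze than a discrete algorithm. Kale et al. (2022) give a general way to transfer such an analysis. They integrate a rate for GF to obtain a potential $\Phi\ge0$, which in the basic case satisfies $\langle\nabla\Phi,\nabla F\rangle\ge F$. If $F$ is smooth and $\nabla^2\Phi$ is bounded, they deduce the rate $1/T$ for gradient descent and $\widetilde O(1/\sqrt T)$ for stochastic gradient descent (SGD). Chen and Sridharan (2024) use the same potentials, again with a Hessian bound, for sampling.

The Hessian bound is an extra hypothesis, and it concerns an object that the algorithm never sees. Nothing in the construction of $\Phi$ guarantees two derivatives. We therefore ask: *how smooth must the potential be for learning to be as easy as in the convex case?* The answer is $3/2$ derivatives. The same threshold decides whether Nesterov's rate $1/T^2$ is attainable with exact gradients.

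The closest earlier work accelerates non-convex problems whose potential is a squared distance. For quasar-convex functions, where $\Phi$ is a multiple of $\|w-w^*\|^2$, see Hinder et al. (2020), Wang and Wibisono (2023) and, with noise, Fu et al. (2023). Hermant (2026) treats a related angle condition. Gupta and Wojtowytsch (2024) use the distance to a manifold of minimizers, with an affine projection in discrete time. Tyurin et al. (2026) report a local extension to curved sets. These analyses rely on the quadratic form of the potential. We allow an unknown, non-convex potential with no second derivative.

Several ingredients come from elsewhere. Exponentially distributed extrapolation is the device of continuized acceleration (Even et al., 2021); Wang and Wibisono (2023) and Zhang and Cutkosky (2024) use it in place of convexity. Lucas et al. (2019) proposed summing several momenta. Deriving acceleration from cancellation in sums of gradients goes back to Nemirovski and Yudin (1983), and Karimi and Vavasis (2012) enforce such cancellation on dyadic blocks for convex problems. Our main estimate is a discrete form of the inequality of Young (1936). Our lower bound uses the random rotations of Woodworth and Srebro (2016) and Carmon et al. (2020), and the Bernoulli masking of Arjevani et al. (2023), with a new hard function.

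Our contributions, for potentials with $\nu$-Hölder gradient, are as follows.

- For every $\nu<1$, constant-step SGD fails to achieve the rate $1/\sqrt T$ (Theorem 1).
- Multiscale momentum achieves the optimal convex rates for every $\nu>1/2$, with no logarithmic loss (Theorem 2).
- For $\nu<1/2$ no algorithm achieves these rates, and multiscale momentum remains optimal (Theorem 3). This determines the minimax complexity up to constants for all $\nu\ne1/2$ and all noise levels.

## 2 Setup

We minimize $F:\mathbb R^d\to[0,\infty)$ from an initial point $w_0$. We assume that $\min F=0$ and that $F$ is $H$-smooth, meaning that $\nabla F$ is $H$-Lipschitz. The dimension is arbitrary.

**Oracle.** A query at $w$ uses a fresh sample and returns $G$ with $\mathbb EG=\nabla F(w)$ and $\mathbb E\|G-\nabla F(w)\|^2\le\sigma^2$. Kale et al. assume sub-Gaussian tails. We bound only the variance, and our noisy lower bounds use this freedom.

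**Stochastic gradient descent.** SGD iterates $w_{t+1}=w_t-\eta G_t$, where $G_t$ is one oracle answer at $w_t$ and $\eta$ is constant.

**Additional notation.** We write $a_+=\max\{a,0\}$. The letters $c,C$ denote positive constants, which are universal unless stated otherwise.

## 3 Rough Potentials and Stochastic Gradient Descent

We use the definition of Kale et al. with their function $g$ equal to the identity.

**Definition 1 (Admissible potentials).** A differentiable $\Phi:\mathbb R^d\to[0,\infty)$ is admissible for $F$ on $\mathcal W$ if $\langle\nabla\Phi(w),\nabla F(w)\rangle\ge F(w)$ for all $w\in\mathcal W$.

If GF from $w_0$ stays in $\mathcal W$, this certifies the rate $\Phi(w_0)/t$. We take $\mathcal W$ to be a sublevel set, which GF never leaves.

**Assumption 1.** Let $\nu\in(0,1]$, $K\ge1$ and $D>0$. There is a potential $\Phi$, admissible on $\mathcal W=\{F\le10F(w_0)\}$, such that $\Phi(w_0)\le D^2$ and
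$$\|\nabla\Phi(w)-\nabla\Phi(w')\|\le KD^{1-\nu}\|w-w'\|^\nu\qquad\text{whenever }\|w-w'\|\le D .$$

The assumption weakens as $\nu$ decreases. The case $\nu=1$ corresponds to a bounded Hessian. A convex $F$ with a minimizer $w^*$ within distance $D$ of $w_0$ satisfies it with $\Phi=\frac12\|w-w^*\|^2$ and $K=1$. For a target accuracy $\epsilon$, we write
$$Q=HD^2/\epsilon,\qquad \beta=\min\{1+2\nu,\,2\}.$$

We first show that SGD pays for any loss of regularity.

**Theorem 1 (SGD needs two derivatives).** Let $K\ge3$ and $\epsilon\le cHD^2$. For every step size $\eta>0$, there is a problem satisfying Assumption 1 on which SGD has $F(w_t)>\epsilon$ for all
$$t\le c\Big(Q+\frac{\sigma^2}{H\epsilon}\,Q^{2/(1+\nu)}\Big).$$

The hard problem is a planar valley. Noise makes SGD jump between its two walls, at points where the slope along the valley vanishes.

## 4 Multiscale Momentum

We begin with the intuition. Suppose $\nabla\Phi$ were constant over $m$ queries $x_0,\dots,x_{m-1}$ with gradients $G_j$. Admissibility would force $\|\sum_jG_j\|$ to grow linearly in $m$. Momentum, on the other hand, bounds the square of this norm by a multiple of the drop in the loss. Together these force a drop quadratic in $m$, which is acceleration.

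When $\nabla\Phi$ varies, the argument incurs the error
$$\sum_j\langle\nabla\Phi(x_j)-\nabla\Phi(x_0),G_j\rangle .$$
This is a Stieltjes sum with a $\nu$-Hölder integrand. With a momentum at every dyadic scale, the gradients have square-root cancellation at every scale, so their partial sums behave like a $\frac12$-Hölder path. Young's condition for the fine scales to be negligible is $\nu+\frac12>1$.

**One epoch.** An epoch of depth $k$ and step size $\eta$ makes $m=2^k$ steps from a point $y_0$. For $0\le\ell\le k$, split $\{0,\dots,m-1\}$ into consecutive *level-$\ell$ blocks* of length $2^\ell$. Let $S_j^\ell$ be the sum of $G_i$ over the indices $i<j$ in the level-$\ell$ block containing $j$. For $j=0,\dots,m-1$, draw an independent exponential variable $\theta_j$ with mean one and set
$$v_j=-\eta\sum_{\ell=0}^k\lambda_\ell S_j^\ell,\qquad x_j=y_j+\theta_jv_j,\qquad y_{j+1}=x_j-\eta G_j,$$
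where $G_j$ is the oracle's answer at $x_j$. The epoch returns $y_m$. The weights sum to one and are given by
$$\lambda_\ell=\frac12\left(\frac{2^{(k-\ell)(1/2-\nu)}}{\Gamma_\nu(k)}+\frac{2^{-(k-\ell)/2}}{\Gamma_1(k)}\right),\qquad \Gamma_\alpha(k)=\sum_{i=0}^k2^{i(1/2-\alpha)} .$$

**The method.** Fix an integer $L\ge0$ and start at $w_0$. For $k=0,\dots,L$, stage $k$ runs $J_k$ consecutive epochs of depth $k$ and step size $\eta_k$, where
$$J=\big(C_0K\Gamma_\nu(L)\big)^{1/\nu},\qquad J_k=\lceil2^{(L-k)/2}J\rceil,\qquad \eta_k=\frac{J}{HJ_k}\,2^{-(L-k)/(2\nu)} .$$
The constant $C_0$ depends only on $\nu$ and is fixed in Appendix C.2. The output $\widehat w$ is the last point, and the number of steps is $n=\sum_k2^kJ_k$.

**Theorem 2 (Convergence guarantee).** Under Assumption 1 with $\nu\neq1/2$, with probability at least $0.7$,
$$F(\widehat w)\le C_{\nu,K}\left(\frac{HD^2}{n^{\beta}}+\frac{n\sigma^2}{H}\right).$$
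For $\nu=1/2$, the same holds with the first term multiplied by $\log^2n$.

Averaging a mini-batch at each step divides $\sigma^2$ by the batch size. This controls the second term.

### 4.1 Optimality

**Theorem 3 (Lower bound).** Let $\nu\le1/2$, $K\ge80$ and $\epsilon\le cHD^2$. Suppose a randomized algorithm makes at most $T$ queries and, on every problem satisfying Assumption 1, returns a point with $F\le\epsilon$ with probability at least $0.7$. Then
$$T\ge c\Big(Q^{1/(1+2\nu)}+\frac{\sigma^2}{H\epsilon}\,Q^{2/(1+2\nu)}\Big).$$

The hard function is a valley with $n$ obstacles. Each can be avoided by a sidestep of length about $n^{-1-\nu}$ in its own hidden direction. A $\nu$-Hölder field can make all these sidesteps, but a query reveals at most one direction.

**Corollary 1.** For $\nu\ne1/2$, $K\ge80$ and $\epsilon\le cHD^2$, the minimax number of queries is
$$\Theta_{\nu,K}\Big(Q^{1/\beta}+\frac{\sigma^2}{H\epsilon}\,Q^{2/\beta}\Big).$$
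For $\nu=1/2$, this holds up to a factor $\log^2Q$.

In terms of the total number of queries $T$, the rates are as follows.

| | Exact gradients | Fixed $\sigma>0$ |
|---|---|---|
| Constant-step SGD, at best | $T^{-1}$ | $T^{-(1+\nu)/(3+\nu)}$ |
| Optimal, $\nu<1/2$ | $T^{-(1+2\nu)}$ | $T^{-(1+2\nu)/(3+2\nu)}$ |
| Optimal, $\nu>1/2$ | $T^{-2}$ | $T^{-1/2}$ |

## 5 Examples: From Rough Potentials to Rates

### 5.1 Perturbed quasar-convexity

Suppose that $\langle\nabla F(w),\,w-w^*-\nabla R(w)\rangle\ge\kappa F(w)$ on $\mathcal W$, where $\kappa>0$ and $R$ is bounded. The case $R=0$ is quasar-convexity. The potential
$$\Phi=\kappa^{-1}\big(\tfrac12\|w-w^*\|^2-R+\sup R\big)$$
is admissible. By Theorem 2, the convex rates survive every perturbation whose gradient is Hölder with exponent above $1/2$, however large it is.

Below $1/2$, arbitrarily small perturbations destroy these rates. The instances of Theorem 3 have this form with $\kappa=1/40$. Given $\nu<1/2$, build them with an exponent $\nu'\in(\nu,1/2)$. By (10) below, $R\to0$ in $C^{1,\nu}$ as $n\to\infty$. Yet $cn$ exact gradients leave an error of order $n^{-1-2\nu'}\gg n^{-2}$.

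### 5.2 Potentials given by $\ell_p$ norms

Suppose a multiple of $\|w-w^*\|_p^p$ is admissible, with $1<p<2$. Its Hessian is unbounded near the coordinate hyperplanes through $w^*$, so it satisfies no self-bounding Hessian condition. Assumption 1 holds with $\nu=p-1$, with constants that may depend on $d$. Theorem 2 gives the convex rates whenever $p>3/2$.

## 6 Conclusion

The regularity of an admissible potential determines the cost of learning, and regularity beyond $3/2$ derivatives does not improve the rate. Some questions remain.

- Theorem 3 uses a potential that is admissible on a sublevel set. Theorems 1 and 2 also hold if admissibility is required on all of $\mathbb R^d$. We have not determined the optimal exponent in that smaller class for $\nu<1/2$.
- A logarithmic gap remains at $\nu=1/2$.
- We have not treated nonlinear $g$, or Hölder constants that grow with $\Phi$. Both would be natural in the framework of Kale et al.

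## Appendix A: Preliminaries

**Scaling.** Replacing $F$ by $aF(\cdot/b)$ and $\Phi$ by $b^2\Phi(\cdot/b)$ maps $(H,D,\sigma,\epsilon)$ to $(aH/b^2,bD,a\sigma/b,a\epsilon)$. It preserves $K$, $Q$ and $\sigma^2/(H\epsilon)$. It therefore suffices to prove each lower bound for one pair $(H,D)$.

**Lemma 1.** Under Assumption 1, $F(w_0)\le2HD^2$. Moreover, $\|\nabla\Phi(w)-\nabla\Phi(w')\|\le\omega(\|w-w'\|)$ for all $w,w'$, where
$$\omega(r)=K(D^{1-\nu}r^\nu+r).$$

*Proof.* Smoothness and $F\ge0$ give $\|\nabla F\|^2\le2HF$. So GF satisfies $F(w(t))\ge F(w_0)e^{-2Ht}$. Since it stays in $\mathcal W$,
$$D^2\ge\Phi(w_0)\ge\int_0^\infty F(w(t))\,dt\ge F(w_0)/(2H).$$
For the second claim, cut the segment into pieces of length $D$ and one remainder. ∎

The function $\omega$ is concave and vanishes at zero. By the inequalities of Minkowski and Jensen, every random variable $Y\ge0$ satisfies
$$\big(\mathbb E\,\omega(Y)^2\big)^{1/2}\le\omega\big((\mathbb EY^2)^{1/2}\big).\tag{1}$$

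## Appendix B: Proofs from Section 3

*Proof of Theorem 1.* Take $H=D=2$. Define $r$ by $\epsilon=c_1r^{1+\nu}$, where $c_1$ is a small constant. The bound on $\epsilon$ ensures $r\le1$.

*Case 1: $\eta\ge1$.* Take $F(w)=w^2$, $\Phi(w)=w^2/2$, $w_0=1$ and no noise. Then $|w_t|\ge1$ for all $t$.

*Case 2: $\eta<1$ and $\eta\sigma^2<2r^2$.* Take instead $F(w)=4\epsilon w^2$. Then $w_t\ge1-8\epsilon\eta t$, so $F(w_t)>\epsilon$ for $t<1/(16\epsilon\eta)$. Since $1/\eta\ge\max\{1,\sigma^2/(2r^2)\}$, this gives the claim.

*Case 3: $\eta<1$ and $\eta\sigma^2\ge2r^2$.* Fix a smooth $b\ge0$ supported in $\{|x|\le1,\ \frac12\le|y|\le2\}$ with $\nabla b(0,\pm1)=(1,0)$. Let $w_0=(0,r)$ and
$$F(x,y)=2\epsilon(1-x)^2+\tfrac12y^2+4\epsilon r\,b(x/r,y/r),$$
$$\Phi(x,y)=\tfrac12(1-x)^2+\tfrac12y^2+\frac{|y|^{1+\nu}}{1+\nu}.$$
For small $c_1$, $F$ is $2$-smooth. Also $\Phi(w_0)\le D^2$, and the Hölder bound holds with $K=3$.

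The quadratic part $F_0$ of $F$ satisfies $\langle\nabla\Phi,\nabla F_0\rangle=2F_0+|y|^{1+\nu}$. The remaining term and its gradient have size at most $C\epsilon$. On its support, $\|\nabla\Phi\|\le6$ and $|y|^{1+\nu}\ge\epsilon/(4c_1)$. Hence $\Phi$ is admissible on $\mathbb R^2$ for small $c_1$.

We have $\nabla F(0,\pm r)=(0,\pm r)$. At these two points, let the oracle return $(2/\eta)\nabla F$ with probability $\eta/2$, and zero otherwise. Elsewhere let it be exact. It is unbiased, with variance at most $2r^2/\eta\le\sigma^2$. SGD never leaves the two points, and $F\ge2\epsilon$ at both. ∎

## Appendix C: Proofs from Section 4

### C.1 Supporting results for Theorem 2

To handle exits from $\mathcal W$, we analyze a modified run. At the first step for which the segment $[y_j,x_j]$ is not contained in $\mathcal W$, we *switch*: at this step and all later ones, the objective is the zero function and $G_j=0$. The update rules are unchanged. If no switch occurs, this is the true run.

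Write $\bar F(x_j)$ and $\bar F(y_{j+1})$ for values of the objective in force at step $j$, with $\bar F(w_0)=F(w_0)$. Let $g_j$ be its gradient at $x_j$. Before and after the switch,
$$\langle\nabla\Phi(x_j),g_j\rangle\ge\bar F(x_j).\tag{2}$$
All iterates have finite second moments, and $F$ and $\Phi$ grow at most quadratically. So the expectations below are finite. Note also that every $\eta_k\le1/H$.

Within an epoch, let $S_B=\sum_{i\in B}G_i$ and
$$P_j=\frac\eta2\sum_{\ell=0}^k\lambda_\ell\sum_{B\text{ of level }\ell}\|S_{B\cap[0,j)}\|^2 .$$

**Lemma 2 (Energy).** Let $\Lambda=10F(w_0)$. Then
$$\mathbb E[\bar F(y_{j+1})+P_{j+1}]+\Lambda\Pr(\text{switch at }j)\le\mathbb E[\bar F(y_j)+P_j]+\eta\sigma^2 .$$

*Proof.* Expanding squares gives $P_{j+1}-P_j=\frac\eta2\|G_j\|^2-\langle G_j,v_j\rangle$. Smoothness and $\eta\le1/H$ give
$$\mathbb E\big[\bar F(y_{j+1})+\tfrac\eta2\|G_j\|^2\big]\le\mathbb E\bar F(x_j)+\eta\sigma^2.\tag{3}$$
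It remains to show that, given the history before $\theta_j$ is drawn,
$$\mathbb E\big[\bar F(x_j)-\langle g_j,v_j\rangle+\Lambda\mathbf 1\{\text{switch at }j\}\big]\le\bar F(y_j).$$
This is clear if the switch has already occurred or if $y_j\notin\mathcal W$. Otherwise let $\varphi(s)=F(y_j+sv_j)$ and $s^*=\inf\{s\ge0:\varphi(s)>\Lambda\}\in[0,\infty]$. The left side equals
$$\int_0^{s^*}e^{-s}\big(\varphi(s)-\varphi'(s)\big)\,ds+\Lambda e^{-s^*}=\varphi(0).\qquad∎$$

The next lemma says that an epoch acts on the potential like GF run for time of order $\eta m^2$.

**Lemma 3 (One epoch).** Let $\gamma=\eta m^2$, $\delta=\mathbb EP_m$ and $X=\sqrt{\gamma\delta}$. Then
$$\mathbb E\Phi(y_m)+\frac\gamma{16}\mathbb E\bar F(y_m)\le\mathbb E\Phi(y_0)+600\,\Gamma_\nu(k)\,X\omega(X)+\gamma m\eta\sigma^2 .$$

*Proof.* Below, "rms" denotes the root mean square over the run and over a uniformly chosen index, or a uniformly chosen block of a given level. We abbreviate $\Gamma_\alpha=\Gamma_\alpha(k)$ and note that $1\le\Gamma_1\le\min\{4,\Gamma_\nu\}$.

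*Part 1: Block sums.* Let $s_\ell$ be the rms of $\|S_B\|$ at level $\ell$. By definition, $\sum_\ell\lambda_\ell2^{k-\ell}s_\ell^2=2\delta/\eta$. For $\alpha\in\{\nu,1\}$ we have $\lambda_\ell\ge2^{(k-\ell)(1/2-\alpha)}/(2\Gamma_\alpha)$. Cauchy–Schwarz therefore gives
$$\sum_\ell2^{(k-\ell)(1-\alpha)}s_\ell\le\sqrt{\frac{2\delta}\eta}\Big(\sum_\ell\frac{2^{(k-\ell)(1-2\alpha)}}{\lambda_\ell}\Big)^{1/2}\le2\Gamma_\alpha\sqrt{\frac\delta\eta}.\tag{4}$$

*Part 2: Path lengths.* The blocks form a binary tree. Let $Y_j$ be the sum of $\|S_B\|$ over the siblings $B$ of the blocks containing $j$. Each $S_j^\ell$ is a sum of some of these $S_B$, so $\|S_j^\ell\|\le Y_j$. By (4) with $\alpha=1$,
$$\operatorname{rms}(Y_j)\le\sum_\ell s_\ell\le8\sqrt{\delta/\eta}.\tag{5}$$
Since $\mathbb E\theta_j^2=2$, the step length $\theta_j\|v_j\|+\eta\|G_j\|$ has rms at most $(8\sqrt2+8)\sqrt{\eta\delta}\le a:=20X/m$. Let $\operatorname{len}(B)$ be the total step length in a block. At level $\ell$, its rms is at most $2^\ell a$. Write $\operatorname{len}$ for the length of the whole epoch.

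*Part 3: The Young estimate.* Let $r_\ell(i)$ count the indices after $i$ in its level-$\ell$ block, and put $W_i=1+\sum_\ell\lambda_\ell r_\ell(i)$. These deterministic weights satisfy
$$\sum_j(v_j-\eta G_j)=-\eta\sum_iW_iG_i,\qquad 1\le W_i\le m,\qquad\sum_iW_i\ge\frac{m^2}{16},\tag{6}$$
where the last bound uses $\lambda_k\ge1/8$. Within a level-$\ell$ block, they differ by at most $2^\ell$.

Let $Z_i=W_i(\nabla\Phi(x_i)-\nabla\Phi(x_0))$, and let $B'$ denote the parent of a block $B$. Since $Z_0=0$, telescoping along the tree gives
$$\sum_i\langle Z_i,G_i\rangle=\sum_{\ell<k}\ \sum_{B\text{ of level }\ell}\langle Z_{\min B}-Z_{\min B'},\,S_B\rangle .$$
At level $\ell$,
$$\|Z_{\min B}-Z_{\min B'}\|\le m\,\omega(\operatorname{len}(B'))+2^{\ell+1}\omega(\operatorname{len}).$$
By (1) and concavity, this has rms at most $m\,\omega(2^{\ell+1}a)+2^{\ell+1}\omega(ma)\le4m\,\omega(2^\ell a)$. Apply Cauchy–Schwarz at each level, and then (4) to each of the two terms of $\omega$:
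$$\eta\,\mathbb E\sum_i\langle Z_i,G_i\rangle\le4\eta m\sum_\ell2^{k-\ell}\omega(2^\ell a)s_\ell\le8\Gamma_\nu X\omega(ma)\le160\,\Gamma_\nu X\omega(X).\tag{7}$$

*Part 4: The potential.* We have $x_0=y_0$ and
$$\Phi(y_m)\le\Phi(y_0)+\langle\nabla\Phi(x_0),y_m-y_0\rangle+\operatorname{len}\cdot\omega(\operatorname{len}).$$
By (1), the last term has mean at most $400X\omega(X)$. In the mean of the inner product, each $\theta_j$ may be replaced by $1$. Thus (6), (7) and (2) give
$$\mathbb E\Phi(y_m)\le\mathbb E\Phi(y_0)-\eta\sum_iW_i\,\mathbb E\bar F(x_i)+560\,\Gamma_\nu X\omega(X).\tag{8}$$

*Part 5: The last iterate.* By (3) and Lemma 2,
$$\mathbb E\bar F(x_i)\ge\mathbb E\bar F(y_m)-\mathbb E[P_{i+1}-P_m]-m\eta\sigma^2 .$$
Completed blocks contribute equally to $P_j$ and $P_m$, so $P_j-P_m\le\frac\eta2Y_j^2$ for $j<m$. Using (5) and (6),
$$\eta\sum_iW_i\,\mathbb E\bar F(x_i)\ge\frac\gamma{16}\mathbb E\bar F(y_m)-32X^2-\gamma m\eta\sigma^2 .$$
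Substitute this into (8) and use $X\le\omega(X)$. ∎

### C.2 Proof of Theorem 2

Let $q=2^{2+1/(2\nu)}$ and $C_0=38400\,q/(1-2^{-\nu/2})$. For stage $k$, define
$$\tau_k=J_k4^k\eta_k,\qquad N_k=J_k2^k\eta_k\sigma^2,\qquad e_k=1200K\Gamma_\nu(k)J_k^{-\nu}.$$
The parameters were chosen so that
$$\tau_k=q^{k-L}\,\frac{4^LJ}H,\qquad\sum_kN_k\le N:=\frac{n\sigma^2}H,\qquad\sum_ke_k\le\frac1{32q}.$$
Let $f_k$ and $\phi_k$ be the means of $\bar F$ and $\Phi$ at the end of stage $k$, with $f_{-1}=F(w_0)$ and $\phi_{-1}=\Phi(w_0)$.

*One stage.* By Lemma 2, the values of $\delta$ in stage $k$ sum to at most $f_{k-1}+N_k$. Also, each epoch of the stage ends with mean loss at least $f_k-N_k$. The inequality $(D/J_k)^{1-\nu}X^{1+\nu}\le(D/J_k)^2+X^2$ gives
$$X\omega(X)\le2KJ_k^{1-\nu}\big(D^2/J_k^2+X^2\big).$$
Summing Lemma 3 over the stage, we obtain
$$\phi_k+\tfrac1{16}\tau_kf_k\le\phi_{k-1}+e_k(D^2+\tau_kf_{k-1})+3\tau_kN_k .$$

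*All stages.* Sum over $k$. For $k\ge1$ we have $e_k\tau_k\le\tau_{k-1}/32$, so the terms containing $f_{k-1}$ are absorbed on the left. Hence
$$\tau_Lf_L\le32D^2+\tau_0F(w_0)+48\tau_LN .$$
Since $\Gamma_\nu(L)\le4\cdot2^{L/2}$, we have $H\tau_0=2^{-L/(2\nu)}J\le(4C_0K)^{1/\nu}$. Lemma 1 now gives
$$f_L\le C_{\nu,K}\,\frac{HD^2}{4^LJ}+48N.\tag{9}$$

The number of steps satisfies $2^LJ\le n\le7\cdot2^LJ$. Up to constants depending on $\nu$ and $K$:

- If $\nu>1/2$, then $J\asymp1$ and $4^LJ\asymp n^2$.
- If $\nu=1/2$, then $J\asymp(L+1)^2$ and $4^LJ\gtrsim n^2/\log^2n$.
- If $\nu<1/2$, then $J\asymp2^{L(1/(2\nu)-1)}$. So $2^L\asymp n^{2\nu}$ and $4^LJ\asymp n^{1+2\nu}$.

*The true run.* Suppose $N<F(w_0)$. Summing Lemma 2 over the whole run bounds the probability of a switch by $(F(w_0)+N)/\Lambda\le0.2$. By Markov's inequality, the final value of $\bar F$ is at most $10f_L$ with probability at least $0.9$. The theorem then follows from (9).

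If $N\ge F(w_0)$, apply the proof of Lemma 2 to the true run, with $s^*=\infty$. It gives $\mathbb EF(\widehat w)\le2N$, and Markov's inequality concludes. ∎

### C.3 Proof of Theorem 3

**Part 1: The objective.** Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,\frac14]$, equals $1$ on $[\frac34,\infty)$, is convex on $(-\infty,\frac12]$, and has $\psi(\frac12)=\frac12$. The map $\pi(x)=(1-\psi(\|x\|/32))\,x$ is the identity for $\|x\|\le8$. It and its first two derivatives are bounded independently of the dimension.

Let $n\ge1$ and $h=c_0n^{-1-\nu}$, where $c_0\le\frac12$ is a small constant. Let $u_0,\dots,u_{n-1}\in\mathbb R^d$ be orthonormal. For $w=(t,x)\in\mathbb R\times\mathbb R^d$, put $z_j=\langle u_j,\pi(x)\rangle/h$ and
$$M=\frac1n\sum_j\Big[\psi\big(\psi(nt-j)-z_j\big)+(-1-z_j)_+^2\Big],\qquad\varrho=\frac1n\sum_j(1-z_j)_+^2,$$
$$U=(2-t)^2+(\|x\|-1)_+^2+2560\,M\psi(\varrho),\qquad F=nh^2\,U .$$
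Call $\psi(\psi(nt-j)-z_j)$ the $j$-th *obstacle*. It is *active* if $j=\lfloor nt\rfloor$. Near any point, only the active obstacle depends on $t$.

Let $w_0=0$ and $w^*=(2,h\sum_ju_j)$. Then $U(w_0)=4$ and $U(w^*)=0$. So $\mathcal W=\{U\le40\}$, and $\pi$ is the identity near $\mathcal W$.

We claim that
$$t\ge1\ \text{ and }\ \varrho>\tfrac12\quad\Longrightarrow\quad U>40.\tag{$*$}$$
Checking the ranges $z\ge\frac12$, $-1\le z<\frac12$ and $z<-1$ shows that
$$(1-z)_+^2\le\tfrac14+8\big[\psi(1-z)+(-1-z)_+^2\big].$$
For $t\ge1$, every $\psi(nt-j)$ equals $1$, so $\varrho\le\frac14+8M$. If also $\varrho>\frac12$, then $M>\frac1{32}$ and $\psi(\varrho)\ge\frac12$. This proves $(*)$.

**Part 2: Smoothness.** As a function of $(nt,z)$, the sum $nM$ has a $C$-Lipschitz gradient, and $\varrho$ has a $(2/n)$-Lipschitz gradient. On $\{\varrho\le1\}$,
$$nM\le2n,\qquad\|\nabla(nM)\|\le C\sqrt n,\qquad\|\nabla\varrho\|\le2/\sqrt n .$$
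On $\{\varrho\ge\frac34\}$ we have $\psi(\varrho)=1$. By the product rule, $nM\psi(\varrho)$ is $C$-smooth in $(nt,z)$.

Since $nh\le1$, it follows that $nh^2M\psi(\varrho)$ is $C$-smooth in $(t,hz)$. Its gradient in $hz$ is $O(h)$ at $z=0$, hence bounded for bounded $hz$, uniformly in $t$. Composition with $\pi$ therefore preserves $C$-smoothness. Thus $F$ is $H_0$-smooth for a universal $H_0$.

**Part 3: The potential.** Fix a smooth nondecreasing $\chi$ whose derivative has compact support and equals $1$ on $[-1,1]$. Define
$$R(w)=3h\sum_j\psi'(nt-j)\,\chi(n\langle u_j,x\rangle),\qquad\Phi(w)=40\big(\tfrac12\|w-w^*\|^2-R(w)+1\big).$$
The summands of $R$ have disjoint supports. So for small $c_0$,
$$|R|\le n^{-1-\nu},\qquad\|\nabla R\|\le\tfrac12n^{-\nu},\qquad\|\nabla^2R\|\le n^{1-\nu}.\tag{10}$$
Over a distance $r$, the gradient of $R$ changes by at most $\min\{n^{-\nu},n^{1-\nu}r\}\le r^\nu$. Hence $\Phi\ge0$, and the two bounds in Assumption 1 hold with $D=12$ and $K=80$.

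To check admissibility, fix a point of $\mathcal W$. Let a dot denote differentiation along $-\nabla\Phi/40=w^*-w+\nabla R$. Then
$$\dot t=2-t+\partial_tR,\qquad\dot z_j=1-z_j+3n\,\psi'(nt-j)\,\chi'(nhz_j).$$
We bound the terms of $U$ in turn.

1. We have $|\partial_tR|\le\frac12$, and $\partial_tR=0$ unless $t\in[0,1]$. So the derivative of $(2-t)^2$ is at most $-(2-t)^2$.
2. Since $h\sqrt n+\frac12\le1$, the derivative of $(\|x\|-1)_+^2$ is at most $-2(\|x\|-1)_+^2$.
3. If $\psi'(\psi(nt-j)-z_j)\ne0$, then $|z_j|\le\frac34$, so $\chi'(nhz_j)=1$. The argument of the obstacle then has derivative $n\psi'(nt-j)(\dot t-3)-(1-z_j)\le0$. Also $\dot z_j>0$ when $z_j<-1$. Hence $\dot M\le0$.
4. We have $\dot\varrho\le-2\varrho$, so $\psi(\varrho)$ is nonincreasing. If $\varrho\le\frac12$, convexity bounds its derivative by $-2\varrho\psi'(\varrho)\le-2\psi(\varrho)$.

If $\varrho\le\frac12$, these bounds give $\dot U\le-U$. Otherwise $t<1$ by $(*)$, and $\dot U\le-(2-t)^2\le-1\le-U/40$. In both cases $\langle\nabla\Phi,\nabla F\rangle=-40\dot F\ge F$.

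**Part 4: The oracle.** Fix a smooth $\zeta$ with $|\zeta(z)|\le|z|$, such that $\zeta(z)=0$ for $|z|\le\frac18$ and $\zeta(z)=z$ for $|z|\ge\frac14$. Define $\widehat F$ like $F$, but with $z_j$ replaced by $\zeta(z_j)$ inside each obstacle.

An inactive obstacle is constant on $|z_j|\le\frac14$, so this change affects only the active one. Therefore $\|\nabla(F-\widehat F)\|\le C_1h$ everywhere, for a universal $C_1$. Let $p=\min\{1,C_1^2h^2/\sigma^2\}$. The oracle draws a fresh $\xi\sim\mathrm{Bernoulli}(p)$ and returns the gradient of the sample loss
$$f(w;\xi)=\widehat F(w)+\frac\xi p\big(F(w)-\widehat F(w)\big).$$
It is unbiased, with variance at most $\sigma^2$.

**Part 5: Hardness.** Let $I$ be a set of at most $n/100$ indices. Call a point *$I$-blind* if $|z_j|<\frac18$ for every $j\notin I$. At such a point, $\varrho\ge0.99\,(7/8)^2>\frac34$. This has two consequences.

- We have $F\ge nh^2$, because either $t<1$ or $(*)$ applies.
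- Suppose that $\xi=0$, or that the active index (if there is one) is in $I$. Then near the point, $f(\cdot\,;\xi)$ is unchanged if every $z_j$ with $j\notin I$ is replaced by zero.

Draw $(u_j)$ uniformly among orthonormal systems, and consider an algorithm making $T\le n/(1000p)$ queries. Run it against the following simulated oracle. Start with $I=\emptyset$. Whenever $\xi=1$, add the query's active index, if any, to $I$. Then answer with every $z_j$, $j\notin I$, replaced by zero. By Markov's inequality, the final $I$ has at most $n/100$ elements with probability at least $0.9$.

Condition on the simulated history and on $(u_j)_{j\in I}$. Each remaining $u_j$ is uniform on the unit sphere orthogonal to those vectors. So at the next query, or at the output, $\mathbb Ez_j^2\le C/(h^2(d-n))$ for $j\notin I$. For large $d$, a union bound shows that all these $|z_j|$ are below $\frac18$ with probability at least $0.9$.

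When both events hold, all queries and the output are $I$-blind. The simulated answers then agree with the true ones, and the output has $F\ge nh^2$. By averaging, this happens with probability at least $0.8$ for some fixed $(u_j)$.

Finally, let $n$ be the largest integer with $nh^2=c_0^2n^{-1-2\nu}>\epsilon$. Then $n\asymp Q^{1/(1+2\nu)}$ and $h^2\le4\epsilon/n$. A successful algorithm must have
$$T>\frac n{1000p}\ge c\Big(n+\frac{\sigma^2n^2}{\epsilon}\Big).$$
This is the claim for $(H,D)=(H_0,12)$, and scaling gives the general case. ∎

### C.4 Proof of Corollary 1

As $L$ increases by one, the number of steps $n$ grows by a factor bounded in terms of $\nu$. So we can choose $n=O_{\nu,K}(Q^{1/\beta})$, with an extra factor $\log Q$ at $\nu=1/2$, for which the first term in Theorem 2 is at most $\epsilon/2$. Mini-batches of size $\lceil2C_{\nu,K}\,n\sigma^2/(H\epsilon)\rceil$ make the second term at most $\epsilon/2$. This proves the upper bound.

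For $\nu\le1/2$, the lower bound is Theorem 3. For $\nu>1/2$, the class contains every $H$-smooth convex function with minimum zero and a minimizer within distance $D$ of $w_0$. On those functions, in high dimension and for $\epsilon\le cHD^2$, every randomized algorithm needs $\Omega(\sqrt{HD^2/\epsilon}+\sigma^2D^2/\epsilon^2)$ queries (Nemirovski and Yudin, 1983; Woodworth et al., 2021). This is the stated bound with $\beta=2$. ∎
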